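# Submodular Assignments without Repetition Cannot Be Learned to within 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can we learn which ads to display if no advertiser may appear twice on a page? Does this rule cost anything beyond the usual factor of $1-1/e$? When repetition is free, assignments form a matroid, and for monotone submodular rewards that factor can be attained from bandit feedback. Without repetition, assignments are the matchings of a bipartite multigraph. We prove that $1-1/e$ is then unattainable. There is a constant $\varepsilon_0>0$ such that beating $1-1/e-\varepsilon_0$ with $K$ positions requires $\exp(\Omega(\sqrt K))$ evaluations of feasible assignments, even with unlimited computation. Every bandit learner therefore has linear $(1-1/e)$-regret up to that horizon, on a fixed and noiseless reward. A gap remains under any constant cap on repetitions, and when queries may exceed the capacities by any constant factor. The proof rests on an obstruction to negative correlation in matchings of random graphs.

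## 1 Introduction

A search engine has $K$ positions to fill, and each advertiser offers several ads. The value of a page has diminishing returns, and the engine must learn it by displaying pages. Golovin, Krause and Streeter (2014) modeled this as online maximization of a monotone submodular function over assignments. Their learner asymptotically earns a $1-1/e$ fraction of the best fixed assignment. It evaluates only feasible assignments, since a page that cannot be displayed has no observable value. The same ratio has since been reached under every matroid constraint (Wan and Zhang, 2026).

That model makes an independent copy of each item for each position, so nothing stops one advertiser from filling the page. If each advertiser may appear only once, the feasible sets are bipartite matchings. Linear rewards can still be optimized exactly. For monotone submodular rewards, local search over feasible sets gives $1/2-\varepsilon$ (Lee, Sviridenko and Vondrák, 2010). The strongest published hardness bound we know of is the $1-1/e$ inherited from a cardinality constraint. One might therefore hope that a better rounding or exchange rule extends the matroid guarantee to matchings. We show that no algorithm working with feasible assignments can do so.

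The contributions are:

- *i)* an unconditional lower bound strictly below $1-1/e$ for bipartite matchings, which covers both feedback models of Golovin et al. and every constant frequency cap;
- *ii)* a mixture of perfect matchings that cannot be blended, even approximately, without positively correlating edges from different matchings;
- *iii)* a method that turns any such forced correlation into a hard monotone submodular objective.

In §2 we define the problem and state the main theorem. We prove the combinatorial obstruction in §3 and build the objective in §4. We treat frequency caps in §5, discuss earlier work in §6, and conclude in §7.

## 2 The assignment problem without repetition

We are given a bipartite multigraph with edge set $E$. Its left vertices are positions and its right vertices are advertisers. An edge is one ad of that advertiser placed in that position. An assignment $S\subseteq E$ is *feasible* if it is a matching. It is *$\Delta$-bounded* if every vertex meets at most $\Delta$ of its edges.

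**The Offline Problem.** A function $f:2^E\to\mathbb R_{\ge0}$ is monotone submodular if $f(S\cup\{e\})-f(S)$ is nonnegative and nonincreasing in $S\not\ni e$. An algorithm knows the graph, adaptively queries $f$ on $\Delta$-bounded sets, and outputs a matching. The case $\Delta=1$ allows exactly the feasible queries. Computation is unrestricted.

**Theorem 1.** *For every integer $\Delta\ge1$ there are $\varepsilon_0,c>0$ with the following property. For every sufficiently large square $K$, there are a bipartite multigraph with $K$ vertices per side and degree bounded in terms of $\Delta$, and a random monotone submodular $f:2^E\to[0,2]$ with $f(\emptyset)=0$, such that:*

1. *some matching always has value at least $1$;*
2. *every randomized algorithm that makes at most $e^{c\sqrt K}$ queries, all $\Delta$-bounded, outputs a matching $S$ with $\mathbb E f(S)\le 1-1/e-\varepsilon_0$.*

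**The Online Problem.** In each of $T$ rounds the learner plays a matching $S_t$ and earns $f_t(S_t)$. Under bandit feedback it sees only this number. Under the full-information feedback that Golovin et al. define for assignments, it may then evaluate $f_t$ on other feasible sets. Its $(1-1/e)$-regret is
$$(1-1/e)\max_{S\text{ feasible}}\sum_t f_t(S)-\mathbb E\sum_t f_t(S_t).$$

**Corollary 2.** *On the graphs of Theorem 1, consider a learner whose plays and evaluations number at most $e^{c\sqrt K}$ in total. There is one function $f$ such that its $(1-1/e)$-regret on $f_1=\dots=f_T=f$ is at least $\varepsilon_0T$.*

*Proof.* Draw $f$ as in Theorem 1. Each $S_t$ is the output of an algorithm covered by that theorem. Sum over $t$, and fix an $f$ on which the regret is at least its average. ∎

## 3 An obstruction to negatively correlated matchings

### 3.1 The graph

We choose constants $m$ (large), $L$ (large) and $\gamma$ (small), in that order, and then take $n$ large. In this section $O(\cdot)$ hides absolute constants. Put
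$$\lambda=e^{-\sqrt m},\qquad x=\lambda/m,\qquad \zeta=\lambda^3,\qquad N=\lambda^2n .$$

There is one *label* of *color* $0$, with weight $1-\lambda$. For each color $i\in[m]$ there are $L$ labels, each of weight $x/L$. We write $\mu_\alpha$ for the weight of label $\alpha$. The weights sum to one.

Let $\pi_1,\dots,\pi_m$ be permutations of the set $[n]$ of *nodes*, and let $\pi_0$ be the identity. The graph $G_n$ has a left vertex $v^+$ and a right vertex $v^-$ for each node $v$. For each node $v$ and each label $\alpha$ of color $i$, it has an edge with label $\alpha$ from $v^+$ to $(\pi_iv)^-$. Thus the edges of each label form a perfect matching.

Given a matching $S$, let $\mathrm{out}(v)$ and $\mathrm{in}(v)$ be the labels of its edges at $v^+$ and $v^-$. Let $\mathrm{Out}(v)$ and $\mathrm{In}(v)$ be their colors. At an unmatched vertex both label and color are $\bot$. Note that $\mathrm{Out}(v)=0$ if and only if $\mathrm{In}(v)=0$. Let $y_\alpha n$ be the number of edges of $S$ with label $\alpha$.

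We use the following *statistics*:
$$Q_*(S)=\sum_\alpha(y_\alpha-\mu_\alpha)^2,$$
$$Q_\tau(S)=\frac1n\sum_v\big(\mathbf 1[\mathrm{side}(v)=\alpha]-\mu_\alpha\big)\big(\mathbf 1[\mathrm{side}'(\pi v)=\alpha']-\mu_{\alpha'}\big).$$
The index $\tau$ ranges over all choices of $\mathrm{side},\mathrm{side}'\in\{\mathrm{in},\mathrm{out}\}$, of *distinct* labels $\alpha,\alpha'$, and of $\pi\in\{\pi_j,\pi_j^2:0\le j\le m\}$.

**Theorem 3.** *There are $m,L$ and $\gamma>0$ such that, for all large $n$, one can choose the permutations and a probability vector $w$ on the statistics so that every matching $S$ of $G_n$ satisfies*
$$w_*Q_*(S)+\sum_\tau w_\tau Q_\tau(S)\ge\gamma .$$

So a random matching that uses the labels in the proportions $\mu$ must positively correlate some pair of different labels. Two lemmas give the theorem. The first shows that a counterexample would have a very rigid shape. The second shows that random permutations contain no such shape. We begin with the terms needed to describe it.

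An *arc* is a pair $(v,i)$ with $i\in[m]$, directed from $v$ to $\pi_iv$. It is *used* if $\mathrm{Out}(v)=i$. The used arcs form node-disjoint paths and cycles.

- A *turn* is a node with $\mathrm{In}(v)\ne\mathrm{Out}(v)$. There are $t$ turns.
- A *segment* is a maximal path of used arcs of one color. There are $t_1$ segments consisting of a single arc.
- A *run* is a maximal path of used arcs of one label. There are $r$ runs. A cycle of one color is not counted as a segment, and a cycle of one label is not counted as a run.
- A *link* with label $\alpha$ is an arc $(v,j)$ with $\mathrm{out}(v)=\mathrm{in}(\pi_jv)=\alpha$, where the color of $\alpha$ is neither $0$ nor $j$. Links are not used arcs. There are $\ell$ links.
- A *port* is an endpoint of a link. There are $p$ ports, and $\iota$ runs contain no port.
- A *joint* is a pair of links $(v,j),(\pi_jv,j)$ with the same label. We write the number of joints as $\ell-\xi$.

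Each joint pairs two link ends at the same node, and no link end is in two joints. Hence
$$p\le \ell+\xi. \tag{1}$$

The *route* of a port follows used arcs from that port to the next port, if there is one. Cutting the routes at turns gives *pieces*. A piece is *long* if it has at least two arcs. Let $F$ be the number of long pieces, and define the *deficit*
$$D=2\ell-F .$$

Finally, a matching is *balanced* if $|y_\alpha-\mu_\alpha|\le\zeta\mu_\alpha$ for all $\alpha$. It then leaves at most $\zeta n$ vertices unmatched on each side.

We need two standard properties of random permutations, proved in Appendix A.

**Lemma 4.** *There is $\zeta_0>0$, depending only on $m$, such that independent uniform permutations satisfy the following with probability $1-o(1)$.*

*(a) They have at most $\sqrt n$ cycles in total.*

*(b) Every set $Z$ of at most $\zeta_0n$ nodes spans at most $\big(1+\frac{\lambda}{4m^2}\big)|Z|$ arcs.*

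We fix $L\ge1/\zeta_0$.

### 3.2 What the pairwise conditions force

**Lemma 5.** *Assume (b), and let $\gamma$ be small enough. If some random matching has $\mathbb EQ<\gamma$ for every statistic $Q$, then some random balanced matching satisfies*
$$\mathbb E\ell=N\pm O(N/m),\qquad \mathbb E\iota=O(N/m),$$
$$\mathbb E\xi\le\mathbb Et_1+O(N/m),\qquad \mathbb ED\ge\tfrac12\mathbb Et_1-O(N/m).$$

*Proof.* As $\gamma\to0$, the bound on $\mathbb EQ_*$ makes the matching balanced with probability tending to one. Condition on this event. Expanding $Q_\tau$ gives
$$\mathbb E\,\#\{v:\mathrm{side}(v)=\alpha,\ \mathrm{side}'(\pi v)=\alpha'\}\le(\mu_\alpha\mu_{\alpha'}+\gamma')n,\qquad \mathbb Ey_\alpha\ge\mu_\alpha-\gamma', \tag{2}$$
where $\gamma'\to0$ with $\gamma$, uniformly in $n$. We take $\gamma$ so small that all $\gamma'$ terms below total at most $N/m$. Terms involving $\bot$ total $O(m\zeta n)=O(N/m)$.

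*Step 1: few runs.* Apply (2) to $\mathrm{in}(v)$ and $\mathrm{out}(v)$. Pairs of distinct colors in $[m]$ have total weight at most $\lambda^2$. Pairs of distinct labels of one color have total weight at most $mx^2=\lambda^2/m$. Every run starts at a turn or at a label change within one color. Thus
$$\mathbb Et\le N+O(N/m),\qquad \mathbb Er\le\mathbb Et+O(N/m). \tag{3}$$

*Step 2: many links.* Call $(v,j)$ a *far pair* with label $\alpha$ if $\mathrm{out}(v)=\mathrm{in}(\pi_j^2v)=\alpha$ and the color of $\alpha$ is neither $0$ nor $j$. Let $\ell_2$ be the number of far pairs, and let
$$\nu=\#\{(v,j):\mathrm{Out}(v)=j,\ \mathrm{In}(\pi_j^2v)\in[m]\setminus\{j\}\}.$$

Fix $k\in\{1,2\}$, a color $j\in[m]$, and a label $\alpha$ whose color is neither $0$ nor $j$. There are $y_\alpha n$ nodes $v$ with $\mathrm{in}(\pi_j^kv)=\alpha$. Classify them by $\mathrm{out}(v)$. By (2), labels that differ from $\alpha$ and do not have color $j$ account for at most $\mu_\alpha(1-x)n$ of them in expectation, up to the errors above. So at least $\mu_\alpha xn$ have $\mathrm{out}(v)=\alpha$ or $\mathrm{Out}(v)=j$. When $k=1$, the second alternative is impossible. Summing over $j$ and $\alpha$ gives
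$$\mathbb E\ell\ge N-O(N/m),\qquad \mathbb E\ell_2+\mathbb E\nu\ge N-O(N/m). \tag{4}$$

*Step 3: sparsity leaves no slack.* Fix a label $\alpha$ of nonzero color. Suppose it has $k_\alpha$ used arcs, $r_\alpha$ runs and $\ell_\alpha$ links. The endpoints of its used arcs form a set $Z_\alpha$ of $k_\alpha+r_\alpha$ nodes.

Call an arc inside $Z_\alpha$ *extra* if it is neither a used arc with label $\alpha$ nor a link with label $\alpha$. Let $e_\alpha$ count the extra arcs. Let $o_\alpha\le mk_\alpha$ count the far pairs with label $\alpha$ whose middle node $\pi_jv$ lies outside $Z_\alpha$.

Add these middle nodes to $Z_\alpha$. The resulting set has at most $k_\alpha+r_\alpha+o_\alpha\le(m+2)k_\alpha\le\zeta_0n$ nodes. It spans at least $k_\alpha+\ell_\alpha+e_\alpha+2o_\alpha$ arcs. Apply (b), and sum using $\sum_\alpha k_\alpha\le2\lambda n$:
$$\sum_\alpha(e_\alpha+o_\alpha)\le\sigma:=r-\ell+N/m. \tag{5}$$
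Applying (b) instead to $Z_\alpha$ with its portless runs removed gives $\iota\le\sigma$. Both inequalities hold for every balanced matching, so in particular $\sigma\ge0$. Together with (3) and (4), this yields
$$\mathbb E\sigma=O(N/m),\qquad \mathbb E\ell=N\pm O(N/m),\qquad \mathbb Et=N\pm O(N/m).$$
The first two claims follow.

*Step 4: links continue.* Call $(v,j)$ a *gap* if $\mathrm{Out}(v)=\mathrm{Out}(\pi_j^2v)=j\ne\mathrm{Out}(\pi_jv)$. If the labels at $v$ and $\pi_j^2v$ agree, then $(\pi_jv,j)$ is extra for that label. Gaps with different labels are bounded by (2). So the expected number of gaps is $O(N/m)$.

Consider the pairs $(v,j)$ with $\mathrm{Out}(v)=j$ and $\mathrm{Out}(\pi_j^2v)\notin\{0,j\}$. By (2), their expected number is at most $N+O(N/m)$. They include two families:

- the second-to-last arcs of all segments with at least two arcs, which number at least $t-t_1-\zeta n$;
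- all pairs counted by $\nu$ that are not gaps.

The families are disjoint, since $\mathrm{In}(\pi_j^2v)=j$ only in the first. Therefore $\mathbb E\nu\le\mathbb Et_1+O(N/m)$.

A far pair whose middle node lies in $Z_\alpha$ is a joint unless one of its two arcs is extra. Each extra arc lies in at most two far pairs with that label. Hence $\ell-\xi\ge\ell_2-2\sigma$. By (4), $\mathbb E\xi\le\mathbb E\nu+O(N/m)$, which gives the third claim.

*Step 5: the deficit.* A one-arc segment is a run whose two ends are turns. Each node is an end of at most two segments. So at least $(t_1-\iota)/2$ nodes are both ports and turns.

Long pieces start at distinct nodes. Each such node is a port or a turn, and none starts a one-arc segment. By (1),
$$F\le(\ell+\xi)+t-\tfrac12(t_1-\iota)-t_1 .$$
Thus $D\ge(\ell-t)+(t_1-\xi)+\frac12(t_1-\iota)$. Taking expectations proves the last claim. ∎

### 3.3 Counting the forced shapes

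Suppose that $t_1$ is negligible. Then Lemma 5 says that about $N$ links form long chains, and that each route can contribute only about two free lengths. The expected number of such structures turns out to be roughly $(e/4)^N$. The next lemma makes this estimate robust. It is stated as a linear inequality so that we can take expectations.

**Lemma 6.** *There is an absolute constant $C$ such that, for large $m$, with probability $1-o(1)$ over the permutations every balanced matching satisfies*
$$\sqrt m\,D\le1.15N-1.25\ell+C(\xi+\iota)\ln m .$$

*Proof.* We work on the event of Lemma 4. Since $\sigma\ge0$ in (5), we have $\ell\le3\lambda n$. If $\ell=0$ then $D=0$, so assume $\ell\ge1$. Put $z=\xi+\iota+|D|$, and let $q$ be the number of routes. Only the last port on a path has no route, so $p-q\le\zeta n$.

*Exceptions are few.* A piece that is neither first nor last in its route is a portless segment. There are at most $\iota$ of these. Hence $F\le2q+\iota$, and $p\ge q\ge\ell-O(z)$.

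Call a route *regular* if it consists of exactly two pieces, both long. An irregular route with at most two pieces has at most one long piece. So there are at most $2q+2\iota-F=O(z)$ irregular routes, and they have $O(z)$ pieces in total.

Call a port *plain* if it carries exactly two link ends and these form a joint. Exactly $2\xi$ link ends lie in no joint. So at least $p-2\xi$ ports carry only joints. There are $\ell-\xi$ joints, so at most $\ell+\xi-p=O(z)$ of these ports carry more than one. It follows that $\ell-O(z)$ ports are plain. The other ports, and the link ends at them, number $O(z)$.

*Counting descriptions.* The *description* of a matching lists its ports, the endpoints and color of each link, the endpoints of each route, and the colors and lengths of the pieces of each route. Fix $(\ell,\xi,\iota,F,p,q)$. We use the fact that a set of size at most $2\ell$ has at most $m^ke^{2\ell/m}$ subsets of size at most $k$.

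1. The ports, together with the injection from the starts of routes to their ends, can be chosen in at most
$$\frac{n^p}{p!}\binom pq\frac{p!}{(p-q)!}\le n^qe^{O(\zeta n\ln(1/\zeta))}=n^qe^{O(N/m)}$$
ways.

2. Specify the ports that are not plain, their colors $\mathrm{In}$ and $\mathrm{Out}$, and the number, orientations and colors of the link ends at each. There are $m^{O(z)}e^{O(\ell/m)}$ choices. Then pair the link tails with the link heads, in at most $\ell!$ ways.

3. Along a chain of links through plain ports, both the link color and the port color are constant. They are determined by step 2 unless the chain is a whole cycle of some $\pi_j$. By (a), those chains contribute a factor of at most $m^{2\sqrt n}$.

4. A regular route takes its two colors from its end ports. Specify the irregular routes, their numbers of pieces, the colors of those pieces, and which of them are long. There are $m^{O(z)}e^{O(\ell/m)}$ choices.

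5. The lengths of the long pieces are $F$ positive integers with sum at most $M=\lfloor(1+\zeta)\lambda n\rfloor$. For any $\beta>0$, there are at most $\binom MF\le e^{\beta M}\beta^{-F}$ choices.

*The probability of one description.* Let its routes have $k\le2\lambda n$ arcs in total. Their interior nodes can be chosen in at most $n^{k-q}$ ways. A valid choice prescribes the heads of $k+\ell$ distinct arcs. By balance, at most $2xn+\ell$ of these have any one color. The description is therefore realized with probability at most
$$n^{k-q}(n-2xn-\ell)^{-k-\ell}\le n^{-q-\ell}e^{O((N+\ell)/m)} .$$

Take $\beta=2\sqrt{\ell/n}$, so that $\beta M\le2(1+\zeta)\sqrt{\ell N}\le(1+\zeta)(\ell+N)$. By Stirling's formula, the logarithm of the expected number of realized descriptions is at most
$$N-\ell\ln4-D\ln(1/\beta)+O\big(z\ln m+(N+\ell)/m\big).$$
There are $n^{O(1)}$ parameter tuples. So with probability $1-o(1)$, no tuple occurs for which this bound is below $-N/m$. Since $\ln4>1.3$, every balanced matching then satisfies
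$$B\cdot D\le1.1N-1.3\ell+C_1(\xi+\iota)\ln m, \tag{6}$$
where $C_1$ is absolute and $B=\ln(1/\beta)\mp C_1\ln m$ according to the sign of $D$.

It remains to replace $B$ by $\sqrt m$. For large $m$, the bound $\ell\le3\lambda n$ gives $B\ge\sqrt m/3$. If $1.1N-1.3\ell\ge0$, then $\beta\le2\lambda$ and $\sqrt m/B\le1.01$. Otherwise $\beta\ge\lambda$ and $\sqrt m/B\ge0.99$. In both cases, multiplying (6) by $\sqrt m/B$ proves the lemma with $C=3C_1$. ∎

*Proof of Theorem 3.* Fix permutations that satisfy Lemmas 4 and 6. Suppose that some random matching has $\mathbb EQ<\gamma$ for every statistic. Take expectations in Lemma 6 over the distribution supplied by Lemma 5. This gives
$$\Big(\tfrac12\sqrt m-C\ln m\Big)\mathbb Et_1\le-0.1N+O(N/\sqrt m).$$
For large $m$ the left side is nonnegative and the right side is negative. So every distribution over matchings gives some statistic expectation at least $\gamma$. The minimax theorem for finite games supplies $w$. ∎

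## 4 A hard objective

Fix $m,L,\gamma$ as in Theorem 3. From here on, $O(\cdot)$ hides constants that depend only on $\Delta$. Let $\varepsilon>0$ be small in terms of $\Delta$ and $\gamma$, and put $\delta=\varepsilon^8$ and $R=\lceil2\Delta/\delta\rceil$.

The hard graph consists of $n$ disjoint copies of $G_n$, with each edge replaced by $R$ parallel edges of the same label. It has $K=n^2$ vertices per side. We write $s=s(S)=|S|/K$.

We hide a random perfect matching $\mathcal O$ in this graph. Each copy independently draws one label from $\mu$. Each left vertex of that copy then independently picks one of its $R$ edges with that label, uniformly at random.

We will perturb the classical hard function $1-e^{-s}$ by the penalty of Theorem 3. The difficulty is to exempt $\mathcal O$ from the penalty while preserving submodularity and keeping $\mathcal O$ hidden.

### 4.1 The penalty

A *feature* is a function $\varphi(S)=\sum_{e\in S}\varphi(e)$, with $\varphi(e)\ge0$, that is at most $1$ on $\Delta$-bounded sets. Given a family of triples $(\omega,\varphi,\psi)$, each consisting of a nonnegative weight and two features, define
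$$\Pi(S)=\sum\omega\,\varphi(S)\psi(S),\qquad X(S,S')=\sum\omega\big(\varphi(S)\psi(S')+\psi(S)\varphi(S')\big).$$

**Lemma 7.** *There are such a family and a number $\kappa\in[1,2]$ with the following properties, where $\Omega=9\Delta^2$ and $\Gamma=6\Delta$.*

1. *$\sum\omega=\Omega$, and $\sum\omega(\varphi(e)+\psi(e))=\Gamma/K$ for every edge $e$.*
2. *$\mathbb E\,X(S,\mathcal O)=2\kappa s$ for every $S$.*
3. *Each triple is designated local or diffuse. A local triple always has $\varphi(\mathcal O)\psi(\mathcal O)=0$. A diffuse triple has $\varphi(A),\psi(A)\le\delta$ whenever $A$ has at most $\delta n$ edges in each copy.*
4. *Every matching $S$ has $\Pi(S)-\kappa s^2\ge\gamma-2\Delta^2(1-s)$.*

*Proof.* For each $\tau$, each copy and each node $v$, create a triple of weight $\Delta^2w_\tau/K$. Its features count the edges with the two labels at the two vertices in the $v$th summand of $Q_\tau$, divided by $\Delta$. This triple is local, because $\mathcal O$ uses one label per copy.

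For each copy and each label, create a diffuse triple of weight $\Delta^2w_*/n$. Both of its features count the edges with that label in that copy, divided by $\Delta n$.

So far the weights sum to $\Delta^2$, and $\sum\omega(\varphi(e)+\psi(e))\le2\Delta/K$. Write $\bar\varphi=\mathbb E\varphi(\mathcal O)\le1/\Delta$, and set
$$P(S)=\sum\omega\big(\varphi(S)-s\bar\varphi\big)\big(\psi(S)-s\bar\psi\big)=\sum\omega\,\varphi(S)\psi(S)-sH(S)+\kappa_0s^2 .$$
Here $H$ is additive with $0\le H(e)\le2/K$, and $0\le\kappa_0\le1$.

For a matching, replacing $s$ by $1$ in $P$ changes it by at most $2\Delta^2(1-s)$. The result is the average over the copies of the left side in Theorem 3. Hence $P(S)\ge\gamma-2\Delta^2(1-s)$.

Add the diffuse triple $\big(2\Delta^2,\ s/\Delta,\ (2s-H)/(2\Delta)\big)$. Then $\Pi=P+\kappa s^2$ with $\kappa=2-\kappa_0$, which gives property 4. Every linear factor in $P$ has mean zero on $\mathcal O$. Polarizing the identity $\Pi=P+\kappa s^2$ therefore gives property 2.

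Now $\sum\omega(\varphi(e)+\psi(e))\le6\Delta/K$. Add a local triple with $\omega=6\Delta^2$ and $\psi=0$, choosing $\varphi(e)\in[0,1/(\Delta K)]$ to make this an equality. ∎

### 4.2 Hiding the optimum

The algorithm will see only the function
$$g(S)=1+\varepsilon^2-\varepsilon^2e^{-s/2}-e^{-s}\big(1+\varepsilon(\Pi(S)-\kappa s^2)\big),$$
which does not depend on $\mathcal O$. Call a $\Delta$-bounded set $S$ *typical* if $S\cap\mathcal O$ has at most $\delta n$ edges in each copy and $X(S,\mathcal O)\le2\kappa s+\delta$.

**Lemma 8.** *For small $\varepsilon$ and each outcome $\mathcal O$, there is a monotone submodular $f_{\mathcal O}:2^E\to[0,2]$ such that $f_{\mathcal O}(\emptyset)=0$, $f_{\mathcal O}(\mathcal O)\ge1$, all marginal values are at most $2/K$, and $f_{\mathcal O}=g$ on typical sets.*

*Proof.* Given $S$, put $A=S\cap\mathcal O$, $B=S\setminus\mathcal O$, $a=|A|/K$ and $b=|B|/K$. Writing $u_+=\max(u,0)$, define
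$$\begin{aligned}
U&=\sum\omega\,(1-\varphi(B))_+(1-\psi(B))_+,\\
Z&=\sum\omega\big[\varphi(\mathcal O\setminus A)(1-\psi(B))_++\psi(\mathcal O\setminus A)(1-\varphi(B))_+\big],\\
Y&=\sum_{\text{diffuse}}\omega\big[(\delta-\varphi(A))_+(\delta-\psi(A))_++\delta\varphi(A)+\delta\psi(A)-\delta^2\big],\\
\rho&=X(B,\mathcal O)-2\kappa b .
\end{aligned}$$

We use two smooth cutoffs.

- The function $\eta=\eta(a)$ is concave and nondecreasing. It equals $a$ on $[0,\delta]$ and is constant beyond $2\delta$.
- The function $\chi=\chi(\rho)$ vanishes for $\rho\le\varepsilon^4$. It satisfies $\chi\ge\rho-2\varepsilon^4$, $0\le\chi'\le1$ and $|\chi''|=O(\varepsilon^{-4})$.

Put $\hat a=a-\eta$ and $\hat b=b+\eta$. This treats the first few hidden edges as ordinary ones. Define
$$J=U-\Omega+\Gamma(\hat b-1)-\kappa\hat b^2+2\kappa b+\rho,$$
$$\Psi=e^{-\hat b}\Big[(1-\hat a)(1+\varepsilon J)+\varepsilon(Z+Y-\eta\chi)\Big]+(\varepsilon^2+\varepsilon^3\hat a)e^{-s/2}, \tag{7}$$
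and let $f_{\mathcal O}=1+\varepsilon^2-\Psi$. Appendix A verifies monotonicity, submodularity and the bound on marginal values.

At $S=\emptyset$ we have $U=\Omega$, $Z=\Gamma$ and $J=-\Gamma$, so $f_{\mathcal O}(\emptyset)=0$. At $S=\mathcal O$ we have $Z=\rho=0$, while $1-\hat a$ and $Y$ are $O(\delta)$. Thus $\Psi\le(\varepsilon^2+\varepsilon^3)e^{-1/2}+O(\delta)\le\varepsilon^2$, and $f_{\mathcal O}(\mathcal O)\ge1$. Everywhere $\Psi\ge-O(\varepsilon)$, so $f_{\mathcal O}\le2$.

Now let $S$ be typical. Then $\hat a=0$ and $\hat b=s$. Also $\rho\le\delta+2\kappa a\le5\delta$, so $\chi=0$. No positive part truncates its argument. Lemma 7 therefore gives
$$\Pi(B)=U-\Omega+\Gamma b,\qquad X(A,B)=Z-\Gamma(1-a)+2\kappa b+\rho,\qquad \Pi(A)=Y .$$
The three left sides sum to $\Pi(S)$. Hence $J+Z+Y=\Pi(S)-\kappa s^2$, and $f_{\mathcal O}(S)=g(S)$. ∎

*Proof of Theorem 1.* We take $f=f_{\mathcal O}$. For a matching $S$, put $u=1-s\in[0,1]$. If $4\Delta^2\varepsilon\le1$, then
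$$e^{u}(1+\varepsilon\gamma-2\Delta^2\varepsilon u)\ge1+\varepsilon\gamma.$$
By property 4 of Lemma 7, for $\varepsilon\le\gamma/10$,
$$g(S)\le1+\varepsilon^2-(1+\varepsilon\gamma)/e\le1-1/e-\varepsilon\gamma/4 . \tag{8}$$

Next fix a $\Delta$-bounded set $S$. Given the labels of the copies, the left vertices pick edges of $S$ independently, each with probability at most $\Delta/R\le\delta/2$. Also, $X(S,\mathcal O)$ is a sum of $n$ independent terms, one per copy. These terms lie in $[0,\Gamma/n]$, and their sum has mean $2\kappa s$. By Hoeffding's inequality, $S$ fails to be typical with probability at most
$$ne^{-\delta^2n/2}+e^{-2\delta^2n/\Gamma^2}\le e^{-2cn},$$
for a constant $c>0$ and all large $n$.

Fix the random bits of the algorithm and run it with answers from $g$, stopping it after $e^{cn}$ queries. Its queries and output do not depend on $\mathcal O$. All of them are typical, except with probability at most $(e^{cn}+1)e^{-2cn}=o(1)$. When they are, the run on $f_{\mathcal O}$ is identical and its output obeys (8). Otherwise the output has value at most $2$. The theorem follows with $\varepsilon_0=\varepsilon\gamma/5$. ∎

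## 5 Handling arbitrary frequency caps

Suppose now that each position holds at most one ad, and that each advertiser may appear up to $h$ times. With no cap, the ratio $1-1/e$ is attainable. No fixed cap preserves it.

**Theorem 9.** *For all integers $\Delta\ge h\ge1$ there is $\varepsilon_h>0$ such that a $(1-1/e-\varepsilon_h)$-approximation under cap $h$ requires $\exp(\Omega(\sqrt K))$ queries to $\Delta$-bounded sets, on instances with $hK$ positions.*

*Proof.* Assume $h\ge2$. Put $W=6(h-1)$, $\varepsilon_1=\varepsilon\gamma/4$ and $\delta'=\varepsilon_1/(2W)$. Start from the graph of §4 and give each advertiser $h-1$ private positions. Join each private position to its advertiser by $\lceil2\Delta/\delta'\rceil$ parallel edges. Let $\mathcal O'$ contain one independent uniform edge at each private position.

Let $a'$ and $b'$ be the numbers of new edges of $S$ inside and outside $\mathcal O'$, divided by $(h-1)K$. Define
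$$f'(S)=1-e^{-b'}\cdot e^{-\min(a',\delta')}\big(1-(a'-\delta')_+\big).$$
This is one minus a product of nonnegative, nonincreasing, convex functions of $b'$ and of $a'$. It is therefore monotone submodular. Let $f=f_{\mathcal O}+Wf'$, where $f_{\mathcal O}$ ignores the new edges. The set $\mathcal O\cup\mathcal O'$ is feasible and has value at least $1+W-\varepsilon_1/2$.

A fixed $\Delta$-bounded set has $a'\le\delta'$ except with probability $e^{-\Omega(K)}$, and then $f'=1-e^{-a'-b'}$. As in Theorem 1, we may therefore treat the output $S$ as independent of $(\mathcal O,\mathcal O')$.

Suppose that $S$ leaves $j$ private positions empty. Deleting at most $j$ of its old edges leaves a matching of the old graph. That matching is typical with probability $1-o(1)$. By (8) and the bound on marginal values, with probability $1-o(1)$,
$$f(S)\le\Big(1-\frac1e-\varepsilon_1+\frac{2j}K\Big)+W\Big(1-\frac1e-\frac{j}{e(h-1)K}\Big)\le(1+W)\Big(1-\frac1e\Big)-\varepsilon_1 .$$
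This is below $1-1/e$ times the optimum by at least $\varepsilon_1/2$. Since $f\le2+W$, the theorem follows. ∎

The argument of Corollary 2 gives linear regret here as well.

## 6 Related Work

Streeter and Golovin (2008) introduced online submodular maximization with approximate regret. Golovin et al. (2014) treated assignments using feasible evaluations, and general matroids using unrestricted ones. Wan and Zhang (2026) obtained sublinear $(1-1/e)$-regret for every matroid from feasible plays, and Quinn and Aggarwal (2026) extended this to noisy observations. Nikolaou and Terzi (2026) obtained a square-root rate under a cardinality constraint. A matching constraint is the intersection of two partition matroids, so Corollary 2 shows that these guarantees do not survive a second partition constraint.

Offline, the ratio $1-1/e$ for a matroid is due to Calinescu, Chekuri, Pál and Vondrák (2011). Chekuri, Vondrák and Zenklusen (2011) round fractional matchings with concentration for linear functions. Much larger hardness is known for matchings in the streaming model, where the restriction is memory (Feldman, Norouzi-Fard, Svensson and Zenklusen, 2022). Chekuri et al. (2026) study the problem in which the output must be a perfect matching. Our algorithms have unlimited memory and may output any matching.

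Hiding an optimum behind a symmetric function goes back to Nemhauser and Wolsey (1978) and Mirrokni, Schapira and Vondrák (2008). The function $f'$ in §5 is of their type. Repairing submodularity with a small, strictly concave term follows Vondrák (2013). Lemma 6 is a first-moment bound in the tradition of Bollobás (1981) and of the entropy inequalities for random regular graphs (Backhausz and Szegedy, 2018). The new ingredients are the obstruction in Theorem 3 and the perturbation in Lemma 8.

## 7 Conclusions

We showed that the ratio $1-1/e$ for learning assignments depends on allowing unlimited repetition. Under any fixed frequency cap, the best ratio attainable from polynomially many feasible evaluations is strictly smaller. With cap one, the best offline ratio lies in $[1/2,\,1-1/e-\varepsilon_0]$.

The result has three limits. The constant $\varepsilon_0$ is extremely small, and we do not identify the true threshold. The construction gives each advertiser several ads per position, so it does not cover simple graphs. Finally, although the hard functions are monotone and submodular on all sets, we do not prove a lower bound against queries of unbounded degree. Such queries are unavailable to a learner that observes only pages it could display.

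## Appendix A: Proofs

**Proof of Lemma 4.** The expected number of cycles is $O(m\ln n)$, so (a) follows from Markov's inequality.

For (b), put $\theta=\lambda/(4m^2)$. A set of $k$ nodes is the tail of $mk$ arcs. Any $k'$ specified arcs among these all end in the set with probability at most $(k/n)^{k'}$. So some set of size $k$ violates (b) with probability at most
$$\binom nk2^{mk}(k/n)^{(1+\theta)k}\le\big(e2^m(k/n)^\theta\big)^k .$$
Choose $\zeta_0$ with $e2^m\zeta_0^\theta\le1/2$. For $k\le\zeta_0n$ the bound is at most $2^{-k}$, and it tends to zero for each fixed $k$. Its sum over $k$ is therefore $o(1)$. ∎

**Completion of the proof of Lemma 8.** Extend every additive set function linearly to $[0,1]^E$, so that (7) defines a function on the cube. Replace $u_+$ in $U,Z,Y$ by a smooth convex function with slope in $[0,1]$ that lies between $u_+$ and $u_++\delta_1$, where $\delta_1\le\delta$. All estimates below are uniform in $\delta_1$, so the conclusions pass to the limit $\delta_1\to0$.

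Let $\partial_e$ denote $K$ times the partial derivative in coordinate $e$. It suffices to show
$$-2\le\partial_e\Psi\le0\qquad\text{and}\qquad\partial_e\partial_{e'}\Psi\ge0 .$$

We use the following facts, which come from the definitions and property 1 of Lemma 7.

- $U$ and $Z$ are nonnegative and nonincreasing. They and their first derivatives are $O(1)$.
- $Y$ and its first derivatives are $O(\delta)$.
- All second derivatives of $U$, $Z$ and $Y$ are nonnegative.
- $\rho$ is linear, with derivatives $O(1)$ and $|\rho|=O(b)$. Hence $J=O((1+b)^2)$.
- $U$ and $\rho$ do not depend on the coordinates in $\mathcal O$.
- $0\le\eta'\le1$, and $\eta'=\eta''=0$ unless $a\le2\delta$.

The summand $\varepsilon^2e^{-s/2}$ contributes $-\frac12\varepsilon^2e^{-s/2}$ to each first derivative and $\frac14\varepsilon^2e^{-s/2}$ to each second derivative. So we only need the remaining terms to have the right sign up to an error of $O(\varepsilon^3)e^{-s/2}$. We call such an error *negligible*. For any constant $C$ and all small $\varepsilon$,
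$$C\varepsilon(1+b)^2e^{-\hat b}\le\tfrac14e^{-\hat b}+\varepsilon^3e^{-s/2}. \tag{9}$$
Indeed, either $C\varepsilon(1+b)^2\le1/4$, or $b$ is at least a constant times $\varepsilon^{-1/2}$ and the last term dominates.

*Terms containing $\eta''$.* These occur only when $e,e'\in\mathcal O$ and $a\le2\delta$. Their sum is $\eta''$ times the derivative of (7) with respect to $\eta$, taken with $a,b,U,Z,Y,\rho$ held fixed. That derivative is
$$e^{-\hat b}\Big[\hat a(1+\varepsilon J)+\varepsilon\big((1-\hat a)(\Gamma-2\kappa\hat b)-Z-\chi-Y+\eta\chi\big)\Big]-\varepsilon^3e^{-s/2}.$$
Since $u_+\ge u$, we have $Z\ge\Gamma-2\kappa b-\rho-O(\delta)$ in this range. So the bracket is at most
$$\varepsilon(\rho-\chi)+O(\delta(1+b)^2)\le O(\varepsilon^5(1+b)^2),$$
and the whole expression is negative. As $\eta''\le0$, these terms contribute nonnegatively. We omit them from now on.

*The main term.* Consider a first or second derivative. Set $\vartheta=1-\hat a$, $1$ or $\eta'$ according as zero, one or two of its indices lie in $\mathcal O$. The derivatives of $V=e^{-\hat b}(1-\hat a)$ are as follows.

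| Indices in $\mathcal O$ | First derivative | Second derivative |
|---|---|---|
| zero | $-(1-\hat a)e^{-\hat b}$ | $(1-\hat a)e^{-\hat b}$ |
| one | $-(1-\eta'\hat a)e^{-\hat b}$ | $(1-\eta'\hat a)e^{-\hat b}$ |
| two | not applicable | $\eta'(2-\eta'-\eta'\hat a)e^{-\hat b}$ |

Each has the required sign, and its magnitude lies between $\frac12\vartheta e^{-\hat b}$ and $2\vartheta e^{-\hat b}$.

*The other terms.*

- The derivative of $\varepsilon VJ$ is $O(\vartheta\varepsilon(1+b)^2e^{-\hat b})$, apart from the term $\varepsilon V\partial_e\partial_{e'}U\ge0$. In the case of two indices in $\mathcal O$, this uses the fact that each derivative of $J$ in such a coordinate carries a factor $\eta'$.
- The derivatives of $\varepsilon e^{-\hat b}Z$ have the required signs, by the product rule.
- The derivatives of $\varepsilon e^{-\hat b}Y$ are negligible, apart from the term $\varepsilon e^{-\hat b}\partial_e\partial_{e'}Y\ge0$.
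- In $\varepsilon e^{-\hat b}\eta\chi$, the terms that differentiate the factor $\eta$ are $O(\vartheta\varepsilon(1+b)e^{-\hat b})$. The others are $O(\varepsilon\cdot\delta\varepsilon^{-4}(1+b)e^{-\hat b})$, which is negligible.
- The derivatives of $\varepsilon^3\hat ae^{-s/2}$ are negligible.

By (9), the main term absorbs all errors of size $O(\vartheta\varepsilon(1+b)^2e^{-\hat b})$, up to a negligible remainder. This proves both sign conditions. The same estimates give $|\partial_e\Psi|\le1+O(\varepsilon)\le2$, so every marginal value is at most $2/K$. ∎
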